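\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\title{The Step Size Threshold of Asynchronous Parallel Coordinate Updates for Nonexpansive Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

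\begin{abstract}
ARock, due to Peng, Xu, Yan, and Yin, seeks a fixed point of a nonexpansive operator by updating random coordinates from outdated information. With $m$ equally likely coordinates and delays of at most $\tau$, they proved almost sure convergence for step sizes below $1/(1+2\tau/\sqrt m)$. We show that the step size is governed by $\eta^*=1/(1+2\tau/m)$ instead.

Above $\eta^*$, ARock can diverge almost surely on a linear contraction. Under the original assumptions, which allow inconsistent reads chosen by an adversary who knows the past, it converges almost surely up to an explicit bound. This bound exceeds $0.898\,\eta^*$ for all $m$ and $\tau$, and its ratio to $\eta^*$ tends to one as $\tau/m$ tends to zero or infinity. Convergence is linear on this whole range under quasi-strong monotonicity or an error bound. If reads are consistent and delays are independent of the coordinate choices, the threshold is exactly $\eta^*$. In that model, convergence extends to unbounded i.i.d.\ delays with finite mean $\tau$. Nonuniform sampling and Hilbert spaces are covered throughout.
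\end{abstract}

\tableofcontents

\section{Introduction}
The agents of an asynchronous (async) parallel algorithm do not wait for one another, and so they compute with stale data. Convergence theory compensates by shortening the step. The amount of shortening that is really needed decides how many agents can be used productively. This paper determines that amount for random coordinate updates of a nonexpansive operator: exactly in one standard delay model, and within a factor of $1.12$ in an adversarial one.

Let $\cH=\cH_1\times\cdots\times\cH_m$ be a product of real separable Hilbert spaces, and let $T:\cH\to\cH$ be nonexpansive. The problem is to
\begin{equation}\label{eq:problem}
\text{find }x^*\in\cH\quad\text{such that}\quad Sx^*=0,\qquad\text{where } S:=I-T .
\end{equation}
The ARock framework of Peng, Xu, Yan, and Yin \cite{PXYY} is an async-parallel coordinate version of the Krasnosel'ski\u\i--Mann iteration for \eqref{eq:problem}. Its $k$th update is
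\begin{equation}\label{eq:update}
x^{k+1}=x^k-\frac{\eta_k}{mp_{i_k}}\,S_{i_k}\hat x^k .
\end{equation}
Here $S_ix=(0,\dots,0,(Sx)_i,0,\dots,0)$, the index $i_k$ equals $i$ with probability $p_i>0$, and $\hat x^k$ is the point that the updating agent has read.

\medskip
\begin{algorithm}[H]
\SetKwInOut{Input}{Input}
\Input{$x^0\in\cH$, probabilities $p_1,\dots,p_m$, step sizes $(\eta_k)_{k\ge0}$; shared counter $k=0$.}
\While{running, each agent without waiting for the others}{
read the shared variable and draw a coordinate\;
apply \eqref{eq:update} and increment $k$\;}
\caption{ARock \cite{PXYY}}
\end{algorithm}
\medskip

In the model of \cite{LW,PXYY}, a read may miss any subset of the last $\tau$ updates:
\begin{equation}\label{eq:read}
\hat x^k=x^k+\sum_{d\in J(k)}(x^d-x^{d+1}),\qquad J(k)\subseteq W(k):=\{d\ge0:\ k-\tau\le d<k\}.
\end{equation}
Put $q:=1/\min_ip_i$, so that $q=m$ for uniform sampling. The main theorem of \cite{PXYY} gives almost sure weak convergence for step sizes below $m/(q+2\tau\sqrt q)$. Our results involve the two numbers
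\begin{equation}\label{eq:bounds}
\eta^*:=\frac{m}{q+2\tau},\qquad
\bar\eta:=\frac{2m}{q+2\tau+\sqrt{(q+2\tau)^2+4\tau(q-1)}} ,
\end{equation}
which satisfy
\begin{equation}\label{eq:compare}
\max\Big\{\frac{m}{q+3\tau},\ 0.898\,\eta^*\Big\}\le\bar\eta\le\eta^* .
\end{equation}
The following statement summarizes Theorems \ref{thm:conv}--\ref{thm:div} and Corollary \ref{cor:linear}.

\begin{theorem}[Global convergence, linear convergence, and sharpness]\label{thm:main}
Let $T$ be nonexpansive with a fixed point, and let each $i_k$ be independent of the iterates and reads up to $x^k$ and $\hat x^k$.
\begin{enumerate}
\item[(i)] If \eqref{eq:read} holds and $0<\inf_k\eta_k\le\sup_k\eta_k<\bar\eta$, then $(x^k)$ converges weakly to a fixed point with probability one. Convergence is strong if $T$ is demicompact at $0$. If the step size is constant and $S$ is quasi-strongly monotone or has an error bound, then $\EE\dist^2(x^k,\Fix T)\to0$ linearly.
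\item[(ii)] Suppose that $\hat x^k=x^{k-\tau_k}$, where the sequence $(\tau_k)$ is independent of $(i_k)$ and is either bounded by $\tau$ or i.i.d.\ with mean $\tau$. Then the almost sure conclusions of (i) hold for every constant step size in $(0,\eta^*)$.
\item[(iii)] For every constant step size above $\eta^*$, there is a linear contraction, with coordinates in $\RR^2$, on which ARock with constant delay $\tau$ satisfies $\|x^k\|\to\infty$ with probability one.
\end{enumerate}
\end{theorem}

Part (i) changes neither the algorithm nor the hypotheses of \cite{PXYY}, apart from enlarging the range of steps. Take uniform sampling with $m=10^6$ and $\tau=10^4$. The bound of \cite{PXYY} is then $0.048$, whereas $\bar\eta\approx0.971$ and $\eta^*\approx0.980$. For $\tau=m$, the step size grows by a factor of order $\sqrt m$.

\subsection{On the two delay models}
In part (i), the set $J(k)$ may depend on all earlier coordinate choices, and $\hat x^k$ need not equal any iterate. In part (ii), each read is an actual past iterate whose age is unrelated to the coordinate choices. A constant delay belongs to both models, so (iii) limits both. We do not decide what happens between $\bar\eta$ and $\eta^*$ in the first model, or at the single value $\eta^*$ in the second.

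Both models keep the assumption of \cite{PXYY} that the current index $i_k$ is independent of the current read. It can fail when coordinates differ in cost; see \cite{CCT,SHY} for minimization methods analyzed without it.

\subsection{Special cases}
For $\tau=0$ we have $\bar\eta=\eta^*=m\min_ip_i$, the known bound for serial random coordinate updates. For $m=1$ we have $\bar\eta=\eta^*=1/(1+2\tau)$, and part (iii) shows that the bound of \cite{PXYY} is optimal. In every other case $\bar\eta$ is strictly larger than that bound. Under uniform sampling, $\eta<\bar\eta$ is equivalent to
\begin{equation}\label{eq:uniform}
\eta\Big(1+\frac{2\tau}{m}\Big)+\eta^2\,\frac{\tau}{m}\Big(1-\frac1m\Big)<1 .
\end{equation}

\subsection{Related work}
All comparisons in this subsection are for uniform sampling.

\textbf{General fixed point problems.}
Combettes and Pesquet \cite{CP} proved almost sure convergence of random coordinate updates without delays. Their stochastic quasi-Fej\'er argument is used in \cite{PXYY} and again here. Hannah and Yin \cite{HY1} extended ARock to unbounded delays. For i.i.d.\ delays with tails $P_l=\Prob(\tau_k\ge l)$, they need at least $\sum_l(lP_l)^{1/2}<\infty$, which forces a finite third moment. Their step bounds are at most $(1+2m^{-1/2}\sum_{l\ge1}P_l^{1/2})^{-1}$. Theorem \ref{thm:main}(ii) needs only a finite mean and has the bound $(1+2m^{-1}\sum_{l\ge1}P_l)^{-1}$. It assumes consistent reads, while \cite{HY1} allows a bounded amount of inconsistency.

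\textbf{Contractive operators.}
The linear rate in \cite{PXYY} permits steps of order one for $\tau=O(m^{1/4})$. For contractions, Hannah and Yin \cite{HY2} raised the exponent to any number below $1/2$. The closest earlier result is that of Feyzmahdavian and Johansson \cite{FJ}, who reached delays of order $m$ for pseudo-contractions of modulus $c$. Their rate is
\[
1-\frac{1-c^2}{m\big(1+6(\tau/m+\sqrt{\tau/m})\big)} .
\]
Corollary \ref{cor:linear} deletes the term $\sqrt{\tau/m}$, which is the larger one when $\tau<m$. For this we use nonexpansiveness, which pseudo-contractivity alone does not imply. The DEGAS method of Wu et al.\ \cite{WLMJ} has no delay-dependent parameter and has a better constant in its linear rate than ours. It uses a different update, and it requires consistent reads and independent delays.

\textbf{Linear equations and optimization.}
Avron, Druinsky, and Gupta \cite{ADG} studied positive definite systems with consistent reads and independent delays. In that model a read does not depend on the coordinate choices that it misses, and we use this fact for part (ii). Carson and Ma \cite{CM} treat inconsistent reads for such systems by splitting the missed updates into a mean and a martingale. Their step condition contains $\sqrt{\rho\tau}+\rho\tau$, where $\rho$ is a coupling parameter. We apply the same kind of splitting to the magnitudes of the updates. For async-parallel forward-backward minimization, the step size rule of Traor\'e, Salzo, and Villa \cite{TSV} depends on $\tau/\sqrt m$.

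\textbf{Others.}
Planar rotations are a customary test of tightness for fixed-point iterations; see, for example, Cortild and Peypouquet \cite{CoP} on inertial methods. We know of no earlier matching divergence result for ARock.

\subsection{Contributions}
\begin{itemize}
\item We bound the effect of adversarial inconsistent reads by a quantity that is linear in $\tau/m$ (Lemma \ref{lem:delay}). Estimating only the size of $\hat x^k-x^k$ loses a square root. The new step is to apply cocoercivity a second time, between $\hat x^k$ and $x^{k-\tau}$.
\item We prove convergence below $\eta^*$ for independent delays and divergence above it. This identifies the threshold for every bounded delay distribution, and the threshold depends only on the mean.
\item We obtain linear convergence at every constant step size below $\bar\eta$, also when the fixed point is not unique.
\end{itemize}

\subsection{Notation, definitions, background of monotone operators}
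The point $x^0$ and the step sizes are deterministic, and $x^j:=x^0$ for $j<0$. For $v\in\cH$, the vector of coordinate norms is
\[
[v]:=(\|v_1\|,\dots,\|v_m\|)\in\RR^m .
\]
Thus $\|[v]\|=\|v\|$ and $|\dotp{v,w}|\le\dotp{[v],[w]}$. We write ``a.s.'' for ``almost surely''.

\begin{definition}
Let $T:\cH\to\cH$, $S=I-T$, $\mu>0$, and $0\le c<1$. The inequalities below are required for all $x,y\in\cH$ and $x^*\in\Fix T$.
\begin{itemize}
\item $T$ is \emph{nonexpansive} if $\|Tx-Ty\|\le\|x-y\|$. It is a \emph{pseudo-contraction} of modulus $c$ if $\|Tx-x^*\|\le c\|x-x^*\|$.
\item $S$ is \emph{quasi-$\mu$-strongly monotone} if $\dotp{Sx,x-x^*}\ge\mu\|x-x^*\|^2$. It has an \emph{error bound} with constant $\mu$ if $\|Sx\|\ge\mu\dist(x,\Fix T)$.
\item $T$ is \emph{demicompact at $0$} if every bounded sequence $(y^k)$ with $Sy^k\to0$ has a strongly convergent subsequence. This always holds in finite dimension.
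\end{itemize}
\end{definition}

From now on $T$ is nonexpansive and $\Fix T\ne\emptyset$. Expanding $\|(x-y)-(Sx-Sy)\|^2\le\|x-y\|^2$ gives the cocoercivity inequality
\begin{equation}\label{eq:coco}
2\dotp{Sx-Sy,x-y}\ge\|Sx-Sy\|^2 .
\end{equation}
Since $S$ is $2$-Lipschitz, each $x^k$ and each $\hat x^k$ is bounded by a deterministic constant that depends on $k$. This justifies taking expectations below.

We use three standard facts \cite{BC}. The set $\Fix T$ is closed and convex, and $D(x):=\dist^2(x,\Fix T)$ is convex with gradient $2(x-Px)$, where $P$ is the projection onto $\Fix T$. If $y^k\rightharpoonup y$ and $Sy^k\to0$, then $y\in\Fix T$ (demiclosedness). If $\|y^k-x^*\|$ converges for every $x^*\in\Fix T$ and all weak cluster points of $(y^k)$ lie in $\Fix T$, then $(y^k)$ converges weakly to a point of $\Fix T$ (Opial's lemma).

\section{Applications}
We record consequences for three families of algorithms derived in \cite{PXYY}, with uniform sampling and in the setting of Theorem \ref{thm:main}(i). If $T=(1-a)I+aR$ with $R$ nonexpansive, then ARock for $T$ with step $\eta$ is ARock for $R$ with step $a\eta$. So for an $a$-averaged operator it suffices that $a\eta$ satisfy \eqref{eq:uniform}.

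\subsection{Solving linear equations}
Let $Tx=Mx+b$, where $M$ is, for instance, a Jacobi iteration matrix, and suppose $c:=\|M\|_2<1$. By Corollary \ref{cor:linear}(iii), the mean squared error falls to a fraction $\epsilon$ of its initial value within $\lceil(m+6\tau)(1-c^2)^{-1}\log(3/(2\epsilon))\rceil$ updates.

\subsection{Minimize smooth $+$ nonsmooth functions}
Let $f$ be closed, proper, convex, and separable. Let $g$ be convex with an $\ell$-Lipschitz gradient, and suppose $f+g$ has a minimizer. The forward-backward operator $\mathbf{prox}_{f/\ell}\circ(I-\nabla g/\ell)$ is $\frac23$-averaged \cite{BC}. By \eqref{eq:uniform}, the undamped choice $\eta=1$ converges whenever $\tau\le3m/16$. The same reduction applied to the bound of \cite{PXYY} requires $\tau<\sqrt m/4$.

\subsection{Async-parallel ADMM}
The Douglas--Rachford operator, on which the ADMM algorithms of \cite{PXYY} are built, is $\frac12$-averaged \cite{BC}. If it has a fixed point, then $\eta=1$ converges whenever $\tau\le2m/5$. The bound of \cite{PXYY} requires $\tau<\sqrt m/2$.

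\section{Convergence}
Subsection \ref{sec:as} proves almost sure convergence in both delay models. Subsection \ref{sec:linear} gives linear rates, and Subsection \ref{sec:div} gives the divergent example.

\subsection{Almost sure convergence}\label{sec:as}
\begin{assumption}[Sampling]\label{as:sample}
There is a filtration $(\cF^k)$ such that $x^k$ and $\hat x^k$ are $\cF^k$-measurable and $\Prob(i_k=i\mid\cF^k)=p_i$ for all $i$ and $k$.
\end{assumption}
\begin{assumption}[Bounded delay]\label{as:delay}
Equation \eqref{eq:read} holds for an integer $\tau\ge0$.
\end{assumption}
With the filtration generated by the iterates and reads, these are the hypotheses of \cite{PXYY}. Define
\[
\alpha_k:=\frac{\eta_k}{m},\qquad r^k:=\alpha_kS\hat x^k,\qquad R_k:=\EE\|r^k\|^2,\qquad
\Delta^k:=x^{k+1}-x^k,\qquad e^k:=\hat x^k-x^k,
\]
and
\begin{equation}\label{eq:sigma}
L:=\frac{m}{\sup_k\eta_k},\qquad \kappa:=1+\frac{q-1}{L},\qquad
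\sigma:=L-q-\tau-\kappa\tau=L-q-2\tau-\frac{\tau(q-1)}{L}.
\end{equation}
As a function of $L>0$, the number $\sigma$ is increasing and vanishes at $m/\bar\eta$. Hence $\sigma>0$ exactly when $\sup_k\eta_k<\bar\eta$. Moreover, $\sigma\ge0$ implies $L\ge q+2\tau$ and $\kappa\le2$.

Since $\Delta^k_i=-\one_{\{i_k=i\}}r^k_i/p_i$, Assumption \ref{as:sample} gives
\begin{equation}\label{eq:moments}
\EE(\Delta^k\mid\cF^k)=-r^k,\qquad \EE([\Delta^k]\mid\cF^k)=[r^k],\qquad \EE(\|\Delta^k\|^2\mid\cF^k)\le q\|r^k\|^2 .
\end{equation}
The analysis starts from the same expansion as in \cite{PXYY}.

\begin{lemma}\label{lem:step}
Under Assumption \ref{as:sample}, for every bounded $\cF^k$-measurable $x^*$ with values in $\Fix T$,
\begin{align}
\EE(\|x^{k+1}-x^*\|^2\mid\cF^k)
&\le\|x^k-x^*\|^2-2\dotp{r^k,\hat x^k-x^*}+q\|r^k\|^2+2\dotp{r^k,e^k}\label{eq:step1}\\
&\le\|x^k-x^*\|^2-(L-q)\|r^k\|^2+2\dotp{r^k,e^k}.\label{eq:step2}
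\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:step1}, expand $\|x^k-x^*+\Delta^k\|^2$, apply \eqref{eq:moments}, and substitute $x^k=\hat x^k-e^k$ in the inner product. For \eqref{eq:step2}, note that \eqref{eq:coco} gives $2\dotp{r^k,\hat x^k-x^*}\ge\|r^k\|^2/\alpha_k\ge L\|r^k\|^2$.
\end{proof}

The term $\dotp{r^k,e^k}$ carries the effect of the delay. It cannot be averaged directly over the missed coordinate choices, because both $r^k$ and $J(k)$ may depend on them. The next lemma is the main estimate of the paper.

\begin{lemma}\label{lem:delay}
Under Assumptions \ref{as:sample} and \ref{as:delay}, if $L\ge\tau$, then
\begin{equation}\label{eq:delay}
2\,\EE\dotp{r^k,e^k}\le\tau R_k+\kappa\sum_{d\in W(k)}R_d .
\end{equation}
\end{lemma}
\begin{proof}
Fix $k$, and abbreviate $r=r^k$, $W=W(k)$, $J=J(k)$. Let
\[
k_0=\max\{k-\tau,0\},\qquad h=\alpha_kSx^{k_0},\qquad w=r-h .
\]
By \eqref{eq:read},
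\begin{equation}\label{eq:split}
e^k=-\sum_{d\in J}\Delta^d,\qquad \hat x^k-x^{k_0}=\sum_{d\in W\setminus J}\Delta^d .
\end{equation}
Define $a,b\in\RR^m$ by $a_i=\max\{\|r_i\|,\|w_i\|\}$ and $b_i=\min\{\|r_i\|,\|w_i\|\}$.

We first eliminate $J$. Inequality \eqref{eq:coco} for the pair $\hat x^k,x^{k_0}$ gives $2\dotp{w,\hat x^k-x^{k_0}}-L\|w\|^2\ge0$. Adding this nonnegative quantity and using \eqref{eq:split}, we get
\begin{align*}
2\dotp{r,e^k}&\le-2\sum_{d\in J}\dotp{r,\Delta^d}+2\sum_{d\in W\setminus J}\dotp{w,\Delta^d}-L\|w\|^2\\
&\le2\sum_{d\in W}\dotp{a,[\Delta^d]}-L\|w\|^2 .
\end{align*}
Put $\zeta^d=[\Delta^d]-[r^d]$ and $Z=\sum_{d\in W}\zeta^d$. The set $W$ has at most $\tau$ elements, and $2\dotp{a,[r^d]}\le\|a\|^2+\|r^d\|^2$. Therefore
\begin{equation}\label{eq:mid}
2\dotp{r,e^k}\le\tau\|a\|^2-L\|w\|^2+2\dotp{a,Z}+\sum_{d\in W}\|r^d\|^2 .
\end{equation}

Next we eliminate $a$ and $w$. We have $\|a\|^2+\|b\|^2=\|r\|^2+\|w\|^2$, $\|b\|\le\|w\|$, and $L\ge\tau$. Hence
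\begin{equation}\label{eq:a1}
\tau\|a\|^2-L\|w\|^2=\tau\|r\|^2-\tau\|b\|^2-(L-\tau)\|w\|^2\le\tau\|r\|^2-L\|b\|^2 .
\end{equation}
The triangle inequality for $h_i=r_i-w_i$ reads $a_i-b_i\le\|h_i\|\le a_i+b_i$. Thus $\|a-[h]\|\le\|b\|$, and
\begin{equation}\label{eq:a2}
2\dotp{a,Z}\le2\dotp{[h],Z}+2\|b\|\|Z\|\le2\dotp{[h],Z}+L\|b\|^2+\frac1L\|Z\|^2 .
\end{equation}
Inserting \eqref{eq:a1} and \eqref{eq:a2} into \eqref{eq:mid} yields, on every sample path,
\begin{equation}\label{eq:path}
2\dotp{r,e^k}\le\tau\|r\|^2+\sum_{d\in W}\|r^d\|^2+2\dotp{[h],Z}+\frac1L\|Z\|^2 .
\end{equation}

Finally we take expectations. The vector $\zeta^d$ is $\cF^{d+1}$-measurable. By \eqref{eq:moments}, $\EE(\zeta^d\mid\cF^d)=0$ and $\EE\|\zeta^d\|^2=\EE\|\Delta^d\|^2-R_d\le(q-1)R_d$. The set $W$ is deterministic and martingale differences are orthogonal, so $\EE\|Z\|^2\le(q-1)\sum_{d\in W}R_d$. The vector $h$ is $\cF^{k_0}$-measurable and $k_0\le d$ for all $d\in W$, so $\EE\dotp{[h],Z}=0$. Now \eqref{eq:path} gives \eqref{eq:delay}.
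\end{proof}

\begin{theorem}[Fundamental inequality]\label{thm:fund}
Under Assumptions \ref{as:sample} and \ref{as:delay}, if $\sigma\ge0$, then for all $x^*\in\Fix T$ and $K\ge1$,
\begin{equation}\label{eq:fund}
\EE\|x^K-x^*\|^2+\sigma\sum_{k<K}R_k\le\|x^0-x^*\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Take expectations in \eqref{eq:step2}, apply \eqref{eq:delay}, and sum over $k<K$. Each index $d$ lies in at most $\tau$ of the sets $W(k)$.
\end{proof}

\begin{remark}[Size of the step]
By \eqref{eq:bounds},
\[
\frac{\bar\eta}{\eta^*}=\frac{2}{1+\sqrt{1+t}},\qquad t=\frac{4\tau(q-1)}{(q+2\tau)^2}.
\]
Since $(q+2\tau)^2\ge8\tau q$, we have $t\le\frac12$, and the ratio is at least $2\sqrt6-4>0.898$. It tends to one as $\tau/q\to0$ or $\tau/q\to\infty$. For $L\ge q$ we have $\sigma\ge L-q-3\tau$, which completes the proof of \eqref{eq:compare}. The bound of \cite{PXYY} corresponds to $L=q+2\tau\sqrt q$. There $\sigma=\tau(\sqrt q-1)\big(2-(\sqrt q+1)/L\big)$, which is positive when $\tau\ge1$ and $m\ge2$.
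\end{remark}

\begin{remark}[Residuals]
For the constant step $\eta=m/(2q+6\tau)$ we have $\sigma\ge L/2$, so \eqref{eq:fund} gives
\[
\frac1K\sum_{k<K}\EE\|S\hat x^k\|^2\le\frac{4(q+3\tau)}{K}\,D(x^0).
\]
With uniform sampling, this bound keeps its serial order for all $\tau=O(m)$, without any contractivity.
\end{remark}

The passage from summability to convergence follows \cite{CP}. It uses this case of the Robbins--Siegmund theorem \cite{RS}: if $X_k,Y_k\ge0$ are adapted, $\EE(X_{k+1}\mid\cF^k)\le X_k+Y_k$, and $\sum_kY_k<\infty$ a.s., then $X_k$ converges a.s.\ to a finite limit.

\begin{lemma}\label{lem:opial}
Suppose that \eqref{eq:step2} holds for all $k$ and all $x^*\in\Fix T$, and that
\begin{equation}\label{eq:summable}
\sum_kR_k<\infty,\qquad\sum_k\EE|\dotp{r^k,e^k}|<\infty,\qquad\sum_k\EE\|Sx^k\|^2<\infty .
\end{equation}
Then a.s.\ $(x^k)$ converges weakly to a point of $\Fix T$, and strongly if $T$ is demicompact at $0$.
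\end{lemma}
\begin{proof}
Take $X_k=\|x^k-x^*\|^2$ and $Y_k=q\|r^k\|^2+2|\dotp{r^k,e^k}|$. Then $\|x^k-x^*\|$ converges a.s.\ for each $x^*\in\Fix T$. On a single event of probability one, this holds for all $x^*$ in a countable dense subset of $\Fix T$, and also $Sx^k\to0$. On that event, the triangle inequality extends the convergence of $\|x^k-x^*\|$ to every $x^*\in\Fix T$. Demiclosedness and Opial's lemma then give $x^k\rightharpoonup\bar x\in\Fix T$. If $T$ is demicompact at $0$, some subsequence converges strongly, necessarily to $\bar x$. Since $\|x^k-\bar x\|$ converges, its limit is zero.
\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumptions \ref{as:sample} and \ref{as:delay} hold, and let $0<\inf_k\eta_k\le\sup_k\eta_k<\bar\eta$. Then a.s.\ $(x^k)$ converges weakly to a point of $\Fix T$, and strongly if $T$ is demicompact at $0$.
\end{theorem}
\begin{proof}
Here $\sigma>0$, so $\sum_kR_k<\infty$ by \eqref{eq:fund}. By \eqref{eq:read}, \eqref{eq:moments}, and the Lipschitz continuity of $S$,
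\begin{equation}\label{eq:crude}
\EE\|e^k\|^2\le\tau q\sum_{d\in W(k)}R_d,\qquad\|Sx^k\|\le\frac{\|r^k\|}{\alpha_k}+2\|e^k\| .
\end{equation}
Hence $\sum_k\EE\|e^k\|^2<\infty$, and \eqref{eq:summable} follows. Apply Lemma \ref{lem:opial}.
\end{proof}

The gap between $\bar\eta$ and $\eta^*$ comes entirely from the term $\|Z\|^2/L$ in \eqref{eq:path}. It is absent in the second delay model.

\begin{assumption}[Consistent reads and independent delays]\label{as:indep}
The indices $i_k$ are i.i.d.\ with law $(p_i)$. The reads are $\hat x^k=x^{k-\tau_k}$, where the sequence $(\tau_k)$ of nonnegative integers is independent of $(i_k)$. Moreover, either
\begin{enumerate}
\item[(a)] $\tau_k\le\tau$ for all $k$, for an integer $\tau$; or
\item[(b)] the $\tau_k$ are i.i.d.\ with finite mean $\tau$, which need not be an integer.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:indep}
Under Assumption \ref{as:indep}, the conclusions of Theorem \ref{thm:conv} hold for every constant step size $\eta\in(0,\eta^*)$.
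\end{theorem}
\begin{proof}
We have $L=m/\eta>q+2\tau$. Assumption \ref{as:sample} holds with $\cF^k$ generated by $i_0,\dots,i_{k-1}$ and the whole delay sequence.

In case (b), we first discard late reads that reach before time zero. Fix $n$, and modify the iteration by setting $r^k=\Delta^k=0$ whenever $k\ge n$ and $\tau_k>k$. The modified and original sequences coincide with probability at least $1-\sum_{k\ge n}\Prob(\tau_0>k)$, which tends to one as $n\to\infty$. So it suffices to prove the theorem for the modified sequence, for each $n$. Relations \eqref{eq:moments} and \eqref{eq:step2} remain true for it, and we keep the same notation.

In both cases, $e^k=-\sum_{0\le d<k}\chi_{kd}\Delta^d$ with $\chi_{kd}=\one_{\{\tau_k\ge k-d\}}$. When $\chi_{kd}=1$, the read $\hat x^k$ is one of $x^0,\dots,x^d$. Hence $\chi_{kd}r^k$ is $\cF^d$-measurable, and \eqref{eq:moments} gives
\[
2\EE\big(\chi_{kd}|\dotp{r^k,\Delta^d}|\big)\le2\EE\big(\chi_{kd}\dotp{[r^k],[\Delta^d]}\big)
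=2\EE\big(\chi_{kd}\dotp{[r^k],[r^d]}\big)\le\EE\big(\chi_{kd}(\|r^k\|^2+\|r^d\|^2)\big).
\]
Summing over $0\le d<k<K$, we obtain
\begin{equation}\label{eq:AB}
2\sum_{k<K}\EE|\dotp{r^k,e^k}|\le A_K+B_K,
\end{equation}
where
\[
A_K=\sum_{k<K}\EE\big(\min\{\tau_k,k\}\|r^k\|^2\big),\qquad
B_K=\sum_{d<K}\sum_{k>d}\EE\big(\chi_{kd}\|r^d\|^2\big).
\]
We claim that, for a constant $C$ independent of $K$,
\begin{equation}\label{eq:ABbound}
A_K\le C+\tau\sum_{k<K}R_k,\qquad B_K\le\tau\sum_{k<K}R_k .
\end{equation}
In case (a) this is immediate, with $C=0$.

In case (b), $r^d$ is independent of $\tau_k$ for $k>d$, and $\sum_{k>d}\Prob(\tau_k\ge k-d)=\tau$. This proves the bound on $B_K$. For $A_K$, put $G_j=L^{-2}\EE\|Sx^j\|^2$ and $\pi_l=\Prob(\tau_0=l)$. The iterate $x^j$ is independent of $\tau_k$ for $k\ge j$. Splitting according to the value $l=k-j$ of $\tau_k$ gives
\begin{equation}\label{eq:G}
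\sum_{k<K}R_k\ge\sum_{j=0}^{K-1}G_j\sum_{l<K-j}\pi_l,\qquad
A_K\le n^2G_0+\sum_{j=0}^{K-1}G_j\sum_{l<K-j}l\pi_l .
\end{equation}
The term $n^2G_0$ covers the events $\tau_k>k$ with $k<n$. Conditioning on $\tau_0<N$ cannot increase the mean of $\tau_0$, so $\sum_{l<N}l\pi_l\le\tau\sum_{l<N}\pi_l$ for every $N$. Thus \eqref{eq:ABbound} holds with $C=n^2G_0$.

Summing the expectation of \eqref{eq:step2} and using \eqref{eq:AB} and \eqref{eq:ABbound}, we find
\[
(L-q-2\tau)\sum_{k<K}R_k\le\|x^0-x^*\|^2+C .
\]
So the first series in \eqref{eq:summable} converges, and by \eqref{eq:AB} and \eqref{eq:ABbound} so does the second. The third converges by \eqref{eq:crude} in case (a). In case (b), monotone convergence in the first inequality of \eqref{eq:G} gives $\sum_jG_j\le\sum_kR_k<\infty$. Lemma \ref{lem:opial} completes the proof.
\end{proof}

\subsection{Linear convergence}\label{sec:linear}
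We return to Assumptions \ref{as:sample} and \ref{as:delay}, and fix a constant step $\eta=m/L$. Let $V_k:=\EE D(x^k)$, so that $V_k=V_0$ for $k<0$. The first task is to compare the distance at the read point with the distance at an iterate, again without losing a square root.

\begin{lemma}\label{lem:dist}
For every $s>0$,
\[
\EE D(\hat x^k)\ge\Big(1-\frac{s\tau}{L}\Big)V_{k-\tau}-\frac Ls\sum_{d\in W(k)}R_d .
\]
\end{lemma}
\begin{proof}
Let $y=x^{k-\tau}$ and $v=y-Py$, so that $\|v\|^2=D(y)$. Convexity of $D$ and \eqref{eq:split} give
\[
D(\hat x^k)\ge D(y)+2\dotp{v,\hat x^k-y}\ge D(y)-2\sum_{d\in W(k)}\dotp{[v],[\Delta^d]} .
\]
For $d\in W(k)$ the vector $v$ is $\cF^d$-measurable. By \eqref{eq:moments} and Young's inequality,
\[
2\EE\dotp{[v],[\Delta^d]}=2\EE\dotp{[v],[r^d]}\le\frac sLV_{k-\tau}+\frac LsR_d .\qedhere
\]
\end{proof}

\begin{theorem}[Linear convergence]\label{thm:linear}
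Let Assumptions \ref{as:sample} and \ref{as:delay} hold. Suppose that, for some $\beta\in[0,1)$ and $s\in(0,1]$,
\begin{equation}\label{eq:growth}
2\dotp{Sx,x-x^*}\ge(1-\beta)\|Sx\|^2+s^2D(x)\qquad\text{for all }x\in\cH,\ x^*\in\Fix T .
\end{equation}
If the constant step $\eta=m/L$ satisfies $\sigma\ge\beta L+2s\tau$, then
\begin{equation}\label{eq:rate}
\EE D(x^k)\le\frac32(1-\lambda)^kD(x^0),\qquad\text{where }\lambda:=\frac{s^2}{L}\Big(1-\frac{s\tau}{L}\Big)>0 .
\end{equation}
\end{theorem}
\begin{proof}
Since $\sigma\ge0$, we have $L\ge q+2\tau$, $\kappa\le2$, and $0<\lambda\le1$. Use \eqref{eq:step1} with $x^*=Px^k$. By \eqref{eq:growth},
\[
2\dotp{r^k,\hat x^k-x^*}\ge(1-\beta)L\|r^k\|^2+\frac{s^2}{L}D(\hat x^k).
\]
The step condition says that $(1-\beta)L-q-\tau\ge(\kappa+2s)\tau$. Lemmas \ref{lem:delay} and \ref{lem:dist} therefore give
\begin{equation}\label{eq:rec}
V_{k+1}\le V_k-\lambda V_{k-\tau}-(\kappa+2s)\tau R_k+(\kappa+s)\sum_{d\in W(k)}R_d .
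\end{equation}
For $\tau=0$ this proves the claim, so let $\tau\ge1$ and $\rho=1-\lambda$. Since $t(1-t)\le\frac14$ for $t=s\tau/L$, we have $\lambda\tau\le s/4$. Consequently $\rho\ge\frac34$ and $\rho^\tau\ge1-s/4$. Using $\kappa\le2$ and $s\le1$, we get
\begin{equation}\label{eq:weights}
(\kappa+2s)\rho^\tau\ge\kappa+2s-\frac{\kappa s}{4}-\frac{s^2}{2}\ge\kappa+s .
\end{equation}

We sum with geometric weights, as in \cite{FJ}. Multiply \eqref{eq:rec} by $\rho^{-k-1}$ and add over $0\le k<K$. The total coefficient of each $R_d$ is at most $\rho^{-d-1}\tau\big((\kappa+s)\rho^{-\tau}-(\kappa+2s)\big)$, which is nonpositive by \eqref{eq:weights}. Write $U_k=\rho^{-k}V_k$ and split $V_k=\rho V_k+\lambda V_k$. Then
\[
U_K\le V_0+\lambda\sum_{k=0}^{K-1}\rho^{-k-1}(V_k-V_{k-\tau})\le V_0+\frac\lambda\rho\sum_{j\in W(K)}U_j .
\]
The second inequality holds because each $V_j$ with $0\le j<K-\tau$ is added with weight $\rho^{-j-1}$ and subtracted with the larger weight $\rho^{-j-\tau-1}$. Since $\lambda\tau/\rho\le\frac13$, induction gives $U_K\le\frac32V_0$.
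\end{proof}

\begin{corollary}\label{cor:linear}
Let Assumptions \ref{as:sample} and \ref{as:delay} hold.
\begin{enumerate}
\item[(i)] If $S$ is quasi-strongly monotone or has an error bound, then $\EE D(x^k)\to0$ linearly for every constant step $\eta\in(0,\bar\eta)$.
\item[(ii)] If $S$ is quasi-$\mu$-strongly monotone and $L=2q+8\tau$, then
\[
\EE\|x^k-x^*\|^2\le\frac32\Big(1-\frac{\mu}{5(q+4\tau)}\Big)^k\|x^0-x^*\|^2 .
\]
\item[(iii)] If the nonexpansive operator $T$ is a pseudo-contraction of modulus $c$ and $L=q+4\tau+\frac{\tau q}{q+3\tau}$, then
\[
\EE\|x^k-x^*\|^2\le\frac32\Big(1-\frac{1-c^2}{q+6\tau}\Big)^k\|x^0-x^*\|^2 .
\]
\end{enumerate}
In (ii) and (iii), $x^*$ is the unique fixed point.
\end{corollary}
\begin{proof}
(i) Let $\beta\in(0,1)$. By \eqref{eq:coco}, condition \eqref{eq:growth} holds for $s^2\le2\beta\mu$ under quasi-$\mu$-strong monotonicity, and for $s^2\le\beta\mu^2$ under an error bound with constant $\mu$. Since $\sigma>0$, the step condition holds once $\beta$ and $s$ are small.

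(ii) We may assume $\cH\ne\{0\}$. Then $\mu\le2$, because $S$ is $2$-Lipschitz. Take $\beta=\frac14$ and $s^2=\mu/2$. We have $\sigma\ge q+5\tau\ge\beta L+2s\tau$ and $\lambda\ge\frac{7\mu}{32(q+4\tau)}\ge\frac{\mu}{5(q+4\tau)}$.

(iii) Expanding $\|x-x^*-Sx\|^2\le c^2\|x-x^*\|^2$ gives \eqref{eq:growth} with $\beta=0$ and $s^2=1-c^2$. Since $L\ge q+3\tau$, we have $\sigma\ge2\tau\ge2s\tau$. Finally,
\[
\frac{s^2}{\lambda}\le\frac{L^2}{L-\tau}=L+\tau+\frac{\tau^2}{L-\tau}\le q+5\tau+\frac{\tau(q+\tau)}{q+3\tau}\le q+6\tau .\qedhere
\]
\end{proof}

\begin{remark}
When the fixed point is unique, a linear rate makes $\sum_k\EE\|x^k-x^*\|^2$ finite, so $x^k\to x^*$ strongly a.s. Under uniform sampling, the steps in (ii) and (iii) are of order one for all $\tau=O(m)$.
\end{remark}

\subsection{Sharpness of the step size}\label{sec:div}
A rotation through a small angle $\theta$ produces updates that are almost tangential. Their inward component has order $\theta^2$. The length of an update and its staleness each push the iterate outward at the same order, and the three effects balance at $\eta^*$.

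\begin{theorem}[Divergence]\label{thm:div}
Let $\cH_i=\RR^2$ for all $i$, with any $m$ and any probabilities $p_i>0$. Let Assumption \ref{as:indep}(b) hold with any bounded delay distribution of mean $\tau$. For every constant step $\eta>\eta^*$, there are a linear operator $T$ with $\|T\|<1$ and a point $x^0$ such that
\[
\liminf_{k\to\infty}\frac1k\log\|x^k\|>0\qquad\text{a.s.}
\]
\end{theorem}
\begin{proof}
Choose $j$ with $p_j=p:=1/q$, and identify $\cH_j$ with $\mathbb C$. For a small $\theta>0$, let $T$ multiply coordinate $j$ by $\omega=(1-\theta^3)e^{\mathrm i\theta}$ and send the other coordinates to zero. Write $z^k=x^k_j$ and take $z^0=1$. Put
\[
\gamma=\frac{\eta}{mp},\qquad\varepsilon=\gamma(1-\omega),\qquad\xi_k=\one_{\{i_k=j\}},\qquad t_k=\min\{\tau_k,k\}.
\]
Then $z^{k+1}=z^k-\varepsilon\xi_kz^{k-t_k}$. Let the integer $B$ bound the delays. Take $\theta$ so small that $|\varepsilon|<\frac14$ and $(1-2|\varepsilon|)^{-B}\le2$.

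We claim that $z^k\ne0$ for all $k$, and that the ratios $g_k=z^{k+1}/z^k$ satisfy $|g_k-1|\le2|\varepsilon|$. Indeed, if the bound holds for all $d<k$, then $z^k\ne0$ and
\begin{equation}\label{eq:ratio}
g_k=1-\varepsilon\xi_k\Pi_k,\qquad\Pi_k:=\prod_{d=k-t_k}^{k-1}g_d^{-1},\qquad|\Pi_k|\le2 ,
\end{equation}
which gives the bound for $k$.

In what follows, the constants in $O(\cdot)$ depend only on $B$ and $\gamma$. They are uniform in $k$ and in the sample path. The claim gives $\Pi_k=1+O(\theta)$, so $g_k=1-\varepsilon\xi_k+O(\theta^2)$ for every $k$. Substituting this into the product gives
\[
\Pi_k=1+\varepsilon N_k+O(\theta^2),\qquad N_k:=\sum_{d=k-t_k}^{k-1}\xi_d .
\]
By \eqref{eq:ratio}, the principal logarithm of $g_k$ is
\[
\log g_k=-\varepsilon\xi_k-\varepsilon^2\xi_k\big(N_k+\tfrac12\big)+O(\theta^3).
\]
Now $\operatorname{Re}\varepsilon=\gamma\theta^2/2+O(\theta^3)$ and $\operatorname{Re}(\varepsilon^2)=-\gamma^2\theta^2+O(\theta^3)$. Hence
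\begin{equation}\label{eq:log}
\log|g_k|=\frac{\gamma\theta^2}{2}Y_k+O(\theta^3),\qquad Y_k:=\xi_k\big(\gamma(1+2N_k)-1\big).
\end{equation}
For $k\ge B$, the variables $Y_k$ are bounded and identically distributed, with mean
\[
p\big(\gamma(1+2\tau p)-1\big)=p\Big(\frac{\eta}{\eta^*}-1\Big)>0 .
\]
They are independent along each residue class of $k$ modulo $B+1$. Applying the strong law of large numbers to each class and summing \eqref{eq:log}, we obtain
\[
\liminf_{k\to\infty}\frac1k\log|z^k|\ge\frac{\gamma p\,\theta^2}{2}\Big(\frac{\eta}{\eta^*}-1\Big)-O(\theta^3)\qquad\text{a.s.}
\]
The right side is positive for small $\theta$, and $\|x^k\|\ge|z^k|$.
\end{proof}

\begin{remark}
The constant delay $\tau_k\equiv\tau$ satisfies Assumptions \ref{as:sample}, \ref{as:delay}, and both cases of Assumption \ref{as:indep}. So $\eta^*$ cannot be increased in Theorem \ref{thm:indep}, and $\bar\eta$ cannot be increased by a factor of $1.12$ in Theorem \ref{thm:conv} or Corollary \ref{cor:linear}(i). The example uses a two-dimensional coordinate. We do not claim the same threshold for the smaller class of problems in which every coordinate is a real scalar.
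\end{remark}

\begin{remark}[Limit on the speedup]
A constant step that is chosen from $(p_i)$ and $\tau$ alone, and that works for all contractions, must satisfy $\eta\le\eta^*$. Apply such a step to $T=cI$ with $0\le c<1$ and $J(k)=\emptyset$. Then $\EE x^k=(1-\eta(1-c)/m)^kx^0$, so
\[
\EE\|x^k\|^2\ge\Big(1-\frac{1-c}{q+2\tau}\Big)^{2k}\|x^0\|^2 .
\]
Among such step size rules, the iteration count given by Corollary \ref{cor:linear}(iii) therefore has the optimal order $(q+\tau)/(1-c)$ for $c\ge\frac12$.
\end{remark}

\section{Conclusion}
The admissible step size of ARock is governed by $\eta^*=m/(q+2\tau)$, which is $1/(1+2\tau/m)$ for uniform sampling. This is the exact threshold for consistent reads with bounded independent delays, and every smaller step also works for i.i.d.\ delays with finite mean $\tau$. Under the original assumptions of \cite{PXYY}, almost sure and linear convergence hold up to $\bar\eta>0.898\,\eta^*$. It remains open whether adversarial reads can cause divergence at a step size between $\bar\eta$ and $\eta^*$.

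\end{document}
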